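# Polyhedral Gibbs Geometry Controls the Real Zeros of Random Fewnomials

Claude

*Autonomous unpublished manuscript*

## Abstract

How many positive solutions does a random sparse polynomial system have? Consider $n$ equations in $n$ unknowns, where the $i$th equation has $t_i$ terms and all coefficients are independent centred Gaussians. For all exponents and all variances, we prove that the expected number $E$ of positive zeros satisfies
$$E\le C^n\prod_{i=1}^n(t_i-1)$$
with an absolute constant $C$. This is optimal apart from the value of $C$. The previous general bound was quadratic in each $t_i$. When the equations share $t$ terms and their variances, we lower the known exponent of $t$ from $n$ to the optimal $\lceil n/2\rceil$, with logarithmic factors in even dimension. We also settle Bürgisser's square-root conjecture for unit variances. It is false for every $n\ge2$, and it becomes true after multiplication by a power of $\log\max_i t_i$. All three upper bounds come from one comparison between softmax families and random polyhedra, which is uniform in the base weights.

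## 1 Introduction

A polynomial in one variable with $t$ terms has at most $t-1$ positive zeros, whatever its degree. Kushnirenko conjectured the bound $\prod_i(t_i-1)$ for the nondegenerate positive zeros of a system. His bound already fails for two trinomials [9], and the classical general bounds are exponential in the number of terms [3, 11].

Random coefficients behave better, but the known estimates leave a large gap. For arbitrary variances, Ergür, Telek and Tonelli-Cueto proved $E\le4^{-n}\prod_i t_i(t_i-1)$ [8], roughly the square of Kushnirenko's product. For unit variances, Bürgisser proved $E\le(2\pi)^{-n/2}V_0\prod_i(t_i-1)$, where $V_0$ counts the vertices of the Minkowski sum of the Newton polytopes. He conjectured [4] that, for some function $\kappa$,
$$E\le\kappa(n,V_0)\sqrt{t_1\cdots t_n}.\tag{1}$$

We phrase these questions in the language that Sui, Zhang and Tang use for softmax attention [16]. They regard normalized attention rows as a weighted Gibbs family. They then control that family, uniformly in its base weights, by approximating the convex body of its log-partition function with a polytope.

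A normalized random fewnomial defines the same kind of family. The exponents are the keys, the logarithm of the unknown is the query, and the variances are the base weights. The polytope in [16] grows with the radii of the keys and queries, and hence with the degree. We work with random polyhedra whose facets are indexed by the terms.

The paper has four contributions.

1. **A radius-free Gibbs cover.** The Fisher metric of any finite Gibbs family is dominated by the wall-crossing rates of randomly thinned polyhedra.
2. **Kushnirenko's product on average.** The largest possible $E$ lies between $2^{-n}\prod_i(t_i-1)$ and $C^n\prod_i(t_i-1)$.
3. **The optimal exponent for common supports.** The largest $E$ has order $t^{(n+1)/2}$ for odd $n$ and $t\log t$ for $n=2$. It is $t^{n/2}$ up to logarithms for every even $n$.
4. **A resolution of conjecture (1).** A staircase of exponents inside a triangle refutes it. A general upper bound shows that only logarithmic factors are missing.

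$$\text{zeros}\to\text{Gibbs rows}\to\text{random polyhedra}\to\text{vertex counts}\to\text{bounds in }t_i$$

*Figure 1. The route to the upper bounds. The three theorems differ in which vertices are counted.*

## 2 The counting target and its Gibbs rows

For $1\le i\le n$, let $A_i\subset\mathbb R^n$ have $t_i\ge2$ elements, and let $w_{i,a}>0$. With independent standard Gaussians $\xi_{i,a}$, set
$$f_i(z)=\sum_{a\in A_i}\sqrt{w_{i,a}}\,\xi_{i,a}z^a,\qquad z\in(0,\infty)^n.$$
Write $E$ for the expected number of common zeros, and $t=\max_it_i$. The system is *unmixed* if $A_i$ and $w_{i,\cdot}$ do not depend on $i$. It is *standard* if all $w_{i,a}=1$. The positive constants $C_n,c_n$ depend only on $n$ and may change between occurrences.

Substitute $z_j=e^{x_j/2}$ and define
$$\ell_{i,a}(x)=\langle a,x\rangle+\log w_{i,a},\qquad Z_i(x)=\sum_ae^{\ell_{i,a}(x)},\qquad p_{i,x}(a)=\frac{e^{\ell_{i,a}(x)}}{Z_i(x)}.$$
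The covariance of $a$ under the softmax row $p_{i,x}$ is $\Sigma_i(x)=\nabla^2\log Z_i(x)$.

We use the following case of the Kac–Rice formula [1, Theorem 6.2 and Proposition 6.5]. Let $X:\mathbb R^n\to\mathbb R^n$ be a smooth Gaussian field with $X(x)$ standard normal at every point. Then its zeros are almost surely nondegenerate, and their expected number is
$$(2\pi)^{-n/2}\int\mathbb E\big[\,|\det X'(x)|\ \big|\ X(x)=0\big]\,dx.$$

Take $X_i=f_i/\sqrt{Z_i}=\sum_a\xi_{i,a}\sqrt{p_{i,x}(a)}$. It has variance one, so its gradient is independent of its value at the same point. The gradient has covariance $\Sigma_i/4$. Hence
$$E=(8\pi)^{-n/2}\int_{\mathbb R^n}\mathbb E|\det(G_1,\dots,G_n)|\,dx,\tag{2}$$
where the $G_i\sim N(0,\Sigma_i(x))$ are independent. For unmixed systems this reads
$$E=\gamma_n\int_{\mathbb R^n}\sqrt{\det\nabla^2\log Z(x)}\,dx,\qquad \gamma_n>0.\tag{3}$$
The measure in (3) is invariant under invertible linear changes of $x$. These changes are the query/key gauges of [16].

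## 3 Radius bounds are uniform in the weights but depend on the degree

Suppose queries and keys lie in balls of $\mathbb R^n$ whose radii have product $\Gamma$. The cover of [16] approximates all Gibbs rows within $\varepsilon$ in $\ell_1$ by $C_n(1+\Gamma/\varepsilon^2)^{n/2}$ rows, for any base weights.

There is an infinitesimal counterpart. When $A$ affinely spans $\mathbb R^n$, the map $\nabla\log Z$ is injective into $\operatorname{conv}A$. Cauchy–Schwarz therefore gives, as in [12],
$$\int_\Omega\sqrt{\det\nabla^2\log Z}\,dx\le\big(\operatorname{vol}\Omega\cdot\operatorname{vol}\operatorname{conv}A\big)^{1/2}.$$
Neither estimate depends only on the number of terms. We need a comparison that keeps the uniformity in the weights and contains no radius.

## 4 A radius-free cover yields Kushnirenko's product

Let $\mathcal R=\{2^{-k}:k\ge1\}$, and put
$$\varphi(u)=\tfrac15\min\{e^u,e^{-u/4}\},\qquad\omega(v)=v^{-1/4}\,\mathbf 1\{v\ge\tfrac14\}\le\sqrt2.$$
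The function $\varphi$ is a probability density, and its distribution function is at most $\min\{1,e^u\}$. For a positive probability vector $p$ on a finite set, a rate $r\in\mathcal R$ and a scale $s>0$, define
$$\nu_{r,s}(a)=r\,\varphi(\log(sp(a))),\qquad\chi_{r,s}=\mathbf 1\Big\{r\sum_a\min\{1,sp(a)\}\le\tfrac12\Big\}.$$
When $\chi_{r,s}=1$, the total mass of $\nu_{r,s}$ is at most one.

**Lemma 1 (Radius-free Gibbs cover).** *For every such $p$ and every real function $g$,*
$$\sqrt{\operatorname{Var}_pg}\le1000\sum_{r\in\mathcal R}r^{-1/2}\int_0^\infty\omega(rs)\,\chi_{r,s}\sum_{\{a,b\}}\nu_{r,s}(a)\nu_{r,s}(b)\,|g(a)-g(b)|\,\frac{ds}s.$$

Appendix A gives the proof. To apply the lemma, fix all columns of the determinant in (2) except $G_i$. The determinant is then $\langle e,G_i\rangle$ for some vector $e$, and
$$(8\pi)^{-1/2}\,\mathbb E|\langle e,G_i\rangle|=\frac1{2\pi}\sqrt{\operatorname{Var}_{p_{i,x}}\langle e,a\rangle}.$$
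Replace the columns one at a time, using Tonelli's theorem and $1000/(2\pi)<160$. This gives
$$E\le160^n\sum_{\mathbf r\in\mathcal R^n}\prod_ir_i^{-1/2}\int_{\mathbb R^n}\int_{(0,\infty)^n}\Delta\,\prod_i\Big(\omega(r_is_i)\,\chi_i\,\frac{ds_i}{s_i}\Big)\,dx,\tag{4}$$
where $\nu_i,\chi_i$ are formed from $(p_{i,x},r_i,s_i)$ and
$$\Delta=\sum_{\{a_1,b_1\},\dots,\{a_n,b_n\}}|\det(a_1-b_1,\dots,a_n-b_n)|\prod_i\nu_i(a_i)\nu_i(b_i).$$

We next interpret (4) as a vertex count. Take finitely many nonconstant affine functions $L_j$ on $\mathbb R^D$, divided into $c$ colours. Give colour $i$ a rate $r_i$, and write $r(j)$ for the rate of the colour of $j$. Retain each $j$ independently with probability $r(j)$, and draw independent offsets $\eta_j$ with density $\varphi$. The retained constraints $L_j\le\eta_j$ define a *thinned polyhedron*.

A set $J$ of $D$ indices *is a vertex* if all its members are retained, their gradients are independent, and their hyperplanes meet at a point where every other retained constraint is strict.

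**Lemma 2 (Vertex intensity).** *Let $U$ be the set of $\zeta\in\mathbb R^D$ at which $r_i\sum_{j\text{ of colour }i}\min\{1,e^{L_j(\zeta)}\}\le\frac12$ for every $i$. For each set $J$ of $D$ indices,*
$$|\det(\nabla L_j)_{j\in J}|\int_U\prod_{j\in J}r(j)\varphi(L_j(\zeta))\,d\zeta\le2^c\Pr(J\text{ is a vertex}).$$

*Proof.* Assume the determinant is nonzero. By the change of variables $\eta_j=L_j(\zeta)$, the left side is the probability that $J$ is retained and its hyperplanes meet in $U$. Condition on the meeting point $\zeta$. An index $j\notin J$ is retained and fails to be strict at $\zeta$ with probability at most $r(j)\min\{1,e^{L_j(\zeta)}\}$. By a union bound, each colour has no such index with probability at least $1/2$. The colours are independent. ∎

**Theorem 3 (Kushnirenko's product on average).** *For all supports and all variances,*
$$\boxed{E\le1100^n\prod_{i=1}^nt_i\le2200^n\prod_{i=1}^n(t_i-1).}$$

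*Proof.* Fix $\mathbf r$ in (4) and substitute $s_i=Z_i(x)e^{y_i}$. Then $\nu_i(a)=r_i\varphi(\ell_{i,a}(x)+y_i)$. Form the thinned polyhedron in the variables $(x,y)\in\mathbb R^{2n}$ whose colour $i$ consists of the functions $\ell_{i,a}(x)+y_i$.

Call a vertex *mixed* if it has two indices $a_i,b_i$ of each colour. The absolute determinant of such an index set is $|\det(a_i-b_i)_i|$. Lemma 2 gives
$$\iint\Delta\prod_i\chi_i\,dy\,dx\le2^n\,\mathbb E\,\#\{\text{mixed vertices}\}.$$

Let $R_i\subseteq A_i$ be the retained set. We claim that there are at most $\prod_i|R_i|$ mixed vertices. At a mixed vertex $(x,y)$, the indices $a_i,b_i$ are exactly the maximizers of $\ell_{i,a}(x)-\eta_{i,a}$ over $R_i$. Fix one generic vector $e$. At each mixed vertex, label the pairs so that
$$e=\sum_i\lambda_i(a_i-b_i),\qquad\lambda_i>0.$$
Let $Q$ be the set of points $x'$ at which $a_i$ is a maximizer for every $i$. On $Q$ we have $\langle a_i-b_i,x'-x\rangle\ge0$ for all $i$. Hence $x$ is the unique minimizer of $\langle e,\cdot\rangle$ on $Q$. Since $Q$ depends only on $(a_1,\dots,a_n)$, this tuple determines the vertex. The claim follows.

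The expected count is therefore at most $\prod_ir_it_i$. Using $\omega\le\sqrt2$ and $\sum_{r\in\mathcal R}r^{1/2}=1+\sqrt2$ in (4), we obtain
$$E\le\big(160\cdot2\sqrt2\,(1+\sqrt2)\big)^n\prod_it_i\le1100^n\prod_it_i.\qquad∎$$

Conditioning on the variances extends Theorem 3 to independent Gaussian scale mixtures. These include centred Laplace, Cauchy and Student coefficients of arbitrary scales.

## 5 Common supports or unit variances give square-root savings

In two settings, the vertices in $\mathbb R^{2n}$ can be replaced by vertices in about half that dimension. Appendix C proves both results.

**Theorem 4 (Unmixed systems).** *Every unmixed system with $t$ terms satisfies*
$$E\le\begin{cases}C_n\,t^{(n+1)/2},&n\text{ odd},\\ C_n\,(t\log t)^{n/2},&n\text{ even}.\end{cases}$$

The previous bound for this model was $2^{1-n}\binom tn$ [5].

**Theorem 5 (Square-root law up to logarithms).** *Every standard system satisfies*
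$$E\le C_nV_0\sqrt{t_1\cdots t_n}\,(\log t)^{n+\lfloor n/2\rfloor}.$$

## 6 The exponents are sharp and a logarithm is unavoidable

All examples in this section have integer exponents.

**Proposition 6 (Sharpness for general variances).** *For any $t_1,\dots,t_n\ge2$, the supremum of $E$ is at least $2^{-n}\prod_i(t_i-1)$. For $t\ge n+2$, the supremum over unmixed systems is at least $c_nt^{\lceil n/2\rceil}$.*

**Proposition 7 (Staircase counterexample).** *Let $n\ge2$, and let $t$ be sufficiently large.*

1. *If $n$ is even, some standard unmixed system with $t$ terms has a simplex as its Newton polytope and satisfies $E\ge c_nt^{n/2}\log t$.*
2. *Some standard system with all $t_i=t$ and $V_0\le2^n$ satisfies $E\ge c_nt^{n/2}(\log t)^{\lfloor n/2\rfloor}$.*

*In particular, conjecture (1) is false for every $n\ge2$.*

In the plane, the construction uses the exponents $(B^j,B^{m+1-j})$ for $1\le j\le m$, with $B$ large. Each pair $j<l$ has its own window of queries, which contributes at least a constant times $1/(l-j)$ to $E$. Summing over pairs gives $m\log m$. Theorem 4 shows that this order is the largest possible for unmixed planar systems. Appendix D contains both constructions in full.

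## 7 Discussion and limitations

The results concern expectations. They give no bound for an individual choice of coefficients.

The constant in Theorem 3 has not been optimized, so the bound of [8] remains numerically better for small $t_i$. In particular, we do not prove Kushnirenko's inequality in expectation with constant one.

The powers of $t$ in all three theorems are optimal. The power of the logarithm remains undetermined in Theorem 5 for $n\ge2$, and in Theorem 4 for even $n\ge4$. The refutation of (1) does not depend on these gaps.

## 8 Related work

Edelman and Kostlan expressed expected zero counts through the metric in (3) [7]. Bürgisser, Ergür and Tonelli-Cueto obtained the degree-free bound for unmixed Gaussian systems [5], and [4, 8] treat mixed systems. These are the best earlier bounds known to us. In one variable with unit variances, Jindal, Pandey, Shukla and Zisopoulos determined the worst-case order $\sqrt t$ [10]. Our staircase is a multivariate development of their lacunary example.

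The framing in terms of Gibbs rows with arbitrary base weights comes from [16]. Like their covering theorem, Lemma 1 is uniform in the base weights. The weights $e^{-\lambda j^2}$ in our first lower bound are also those of their grid example. Comparing random intersections one direction at a time is the zonoid principle developed by Mathis and Stecconi [13].

The combinatorial tools have classical sources. Random thinning follows Clarkson and Shor [6], and perturbing logits before maximizing is familiar from the Gumbel-max representation of softmax. Bihan proved Kushnirenko's bound for transversal tropical intersections [2]. The count inside Theorem 3 is a weaker, elementary version of his result. Appendix B extends Seidel's proof of the asymptotic upper bound theorem [14] to coloured constraints. Proposition 6 is a routine application of Viro's degeneration method [15].

## 9 Conclusion

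The expected zeros of a Gaussian fewnomial system can be charged to the vertices of random polyhedra. This gives Kushnirenko's product up to a factor $C^n$ for all variances, and the exponent $\lceil n/2\rceil$ for unmixed systems. For unit variances, it confirms the exponent in Bürgisser's conjecture, while the staircase shows that the conjectured inequality needs a logarithmic correction.

## Guide to the appendices

| Appendix | Content | Used for |
|---|---|---|
| A | Radius-free Gibbs cover | Theorems 3–5 |
| B | Counting colourful vertices | Theorems 4 and 5 |
| C | The two square-root bounds | Theorems 4 and 5 |
| D | Degenerations and staircases | Propositions 6 and 7 |

## A The radius-free cover in full

Write $g=\min g+\int_{\min g}^{\max g}\mathbf 1\{g>\theta\}\,d\theta$. Standard deviation is a seminorm, and
$$|g(a)-g(b)|=\int\big|\mathbf 1\{g(a)>\theta\}-\mathbf 1\{g(b)>\theta\}\big|\,d\theta.$$
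It therefore suffices to prove Lemma 1 for $g=\mathbf 1_S$. Passing to the complement if necessary, assume $0<\delta=p(S)\le1/2$. The left side is at most $\sqrt\delta$, and the sum over pairs equals $\nu_{r,s}(S)\nu_{r,s}(S^c)$.

Fix $s\in[1/(2\delta),1/\delta]$ and put
$$u_a=sp(a),\qquad q_a=\min\{u_a,u_a^{-1/4}\},\qquad N=\sum_a\min\{1,u_a\}.$$
Since $\sum_au_a=s\ge1$, we have $1\le N\le s$. On $S$ every $u_a$ is at most one, so
$$\sum_{a\in S}q_a=\sum_{a\in S}\min\{1,u_a\}=s\delta\ge\tfrac12.$$
The complement contributes at least $\min\{1,s(1-\delta)\}\ge s\delta$ to $N$, and hence at least $N/2$. Because $\min\{1,u_a\}=q_a^{4/5}u_a^{1/5}$, Hölder's inequality gives
$$\frac N2\le\Big(\sum_{a\notin S}q_a\Big)^{4/5}s^{1/5},\qquad\text{so}\qquad\sum_{a\notin S}q_a\ge(N/2)^{5/4}s^{-1/4}.$$

Choose $r\in\mathcal R$ with $1/4<rN\le1/2$. Then $\chi_{r,s}=1$ and $rs>1/4$. Since $\nu_{r,s}(a)=rq_a/5$,
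$$r^{-1/2}\omega(rs)\,\nu_{r,s}(S)\nu_{r,s}(S^c)\ge\frac{(rN/2)^{5/4}}{50\sqrt s}\ge\frac{\sqrt\delta}{50\cdot8^{5/4}}.$$
The chosen interval of $s$ has measure $\log2$ under $ds/s$. Finally, $50\cdot8^{5/4}/\log2<1000$. ∎

## B Counting colourful vertices

A finite set $H$ of halfspaces in $\mathbb R^D$ is *simple* if boundary hyperplanes with a common point always have independent normals. The constraints of a thinned polyhedron are almost surely simple, because their offsets have a joint density.

Call $J\subseteq H$ a *face of $H$* if some point of the polyhedron lies on every boundary hyperplane in $J$. A face has at most $D$ elements. If $J$ is a face of $H$ and $J\subseteq G\subseteq H$, then $J$ is a face of $G$.

**Lemma 8 (Seidel's charging argument).** *Let $H$ be simple, and let $I$ be a face. The number of faces containing $I$ is at most $2^{D+1}$ times the number of faces $J\supseteq I$ with $|J\setminus I|\le(D-|I|)/2$.*

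*Proof.* Restrict to the span of the normals, which can only lower $D$. The polyhedron is then pointed. Every face containing $I$ is thus a subset of the tight set $V\supseteq I$ of some vertex, and $V$ has at most $2^D$ subsets.

Fix a generic vector $e$, and expand it as $\sum_{j\in V}\lambda_jv_j$ in the outward normals. Put $J_\pm=I\cup\{j\in V:\pm\lambda_j>0\}$. Among feasible points at which $J_+$ is tight, the vertex is the unique minimizer of $\langle e,\cdot\rangle$. Among those at which $J_-$ is tight, it is the unique maximizer. One of $J_\pm$ has at most $(D-|I|)/2$ elements outside $I$. Charge the vertex to that face. Each face is charged at most twice. ∎

Now divide $H$ into colours $1,\dots,D$ of sizes $m_1,\dots,m_D$, and put $M_i=m_i+\dots+m_D$. A vertex is *colourful* if it uses one halfspace of each colour.

**Lemma 9 (Coloured upper bound).** *A simple $H$ has at most $C_D\prod_{1\le l\le D/2}M_{2l}$ colourful vertices.*

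*Proof.* Assume every colour occurs, and set $M_i=1$ for $i>D$. We prove the following statement by downward induction on $j=\lfloor D/2\rfloor,\dots,0$.

> If $G\subseteq H$ and $M\ge\max\{|G|,M_{2j+2}\}$, then at most $C_DM^j\prod_{j<l\le D/2}M_{2l}$ faces of $G$ contain all the colours $2j+2,\dots,D$.

For $j=\lfloor D/2\rfloor$, apply Lemma 8 with $I=\varnothing$.

Let $j$ be smaller. Each face to be counted contains a face $I$ with exactly one halfspace of each colour $2j+2,\dots,D$ and no others. Here $D-|I|=2j+1$. By Lemma 8, it suffices to count the faces $J$ obtained by adding at most $j$ halfspaces to some such $I$. Each $J$ arises from at most $2^D$ choices of $I$.

Split $G$ into at most $2M/M_{2j+2}$ groups of size at most $M_{2j+2}$. Each $J$ is a face of a set $G'$ made of at most $j$ groups and all members of $G$ of colour at least $2j+2$. There are at most $C_D(M/M_{2j+2})^j$ such sets, each of size at most $(j+1)M_{2j+2}$. By induction, each contributes at most
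$$C_DM_{2j+2}^{\,j+1}\prod_{j+1<l\le D/2}M_{2l}$$
faces. Multiplying the two bounds completes the induction. The case $j=0$, $G=H$ is the lemma. ∎

**Corollary 10.** *Suppose colour $i$ of a thinned polyhedron in $\mathbb R^D$ has expected size at most $\mu_i$, where $\mu_1\ge\dots\ge\mu_D$. The expected number of colourful vertices is at most*
$$C_D\prod_{i\text{ odd}}\min\{1,\mu_i\}\prod_{i\text{ even}}\mu_i.$$

*Proof.* All colours occur with probability at most $\prod_i\min\{1,\mu_i\}$. Conditional on this event, $m_i$ is stochastically dominated by one plus a binomial variable of mean at most $\mu_i$. This follows by conditioning on the first retained index. The conditional $L^D$ norm of $M_{2l}$ is therefore at most $C_D\max\{1,\mu_{2l}\}$. Apply Lemma 9 and Hölder's inequality. ∎

We also need one summation. Let $\mu$ and $\mu'$ each range over a geometric sequence of ratio $1/2$ bounded by $t\ge2$. Summing first over $\mu'$ gives
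$$\sum_{\mu\ge\mu'}\frac{\min\{1,\mu\}\,\mu'}{\sqrt{\mu\mu'}}\le C\sum_\mu\min\{1,\mu\}\le C\log t.\tag{5}$$
If $\mu$ is further restricted to $\mu\ge2^{-k}t$ with $k\ge1$, the sum is at most $Ck$.

## C Proofs of the square-root bounds

### C.1 Proof of Theorem 4

The summands of (4) are now symmetric in $\mathbf r$. At the cost of a factor $n!$, assume $r_1\ge\dots\ge r_n$, and put $\mu_i=r_it$.

For $i<n$, write $a_i-b_i=(a_i-b_n)-(b_i-b_n)$ and expand the determinant in $\Delta$. Each resulting term uses only one of $a_i,b_i$ for $i<n$. Where all $\chi_i=1$, the unused variables can be summed out with total mass at most one. Hence
$$\Delta\le2^{n-1}\sum_{a_1,\dots,a_{n+1}\in A}\big|\det\big((a_1,1),\dots,(a_{n+1},1)\big)\big|\prod_{i=1}^{n+1}\nu_i(a_i),\tag{6}$$
where $\nu_{n+1}=\nu_n$.

Substitute $s_i=Z(x)e^{y+\tau_i}/r_i$ with $\tau_n=0$. Then $\prod_ids_i/s_i=dy\,d\tau_1\cdots d\tau_{n-1}$. On the support of the integrand, the numbers $u_i=\log(4r_is_i)$ are nonnegative, and $|\tau_i|=|u_i-u_n|$. Therefore
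$$\prod_i\omega(r_is_i)=2^{n/2}e^{-\sum_iu_i/4}\le2^{n/2}e^{-\sum_i|\tau_i|/(4n)}.$$
The right side is integrable in $\tau$ and does not depend on $(x,y)$.

Fix $\tau$. Form a thinned polyhedron in $\mathbb R^{n+1}$ whose colour $i\le n$ has rate $r_i$ and functions
$$\ell_a(x)+y+\tau_i-\log r_i,\qquad a\in A.$$
Let colour $n+1$ be an independent copy of colour $n$, and put $\mu_{n+1}=\mu_n$. By (6) and Lemma 2, the integral of $\Delta\prod_i\chi_i$ over $(x,y)$ is at most $C_n$ times the expected number of colourful vertices. Corollary 10 now gives
$$E\le C_nt^{n/2}\sum_{\mu_1\ge\dots\ge\mu_n}\frac{\prod_{i\le n+1,\ i\text{ odd}}\min\{1,\mu_i\}\ \prod_{i\le n+1,\ i\text{ even}}\mu_i}{\sqrt{\mu_1\cdots\mu_n}}.$$

If $n$ is even, discard the factor $\min\{1,\mu_{n+1}\}$ and apply (5) to each of the $n/2$ consecutive pairs. This gives $C_n(t\log t)^{n/2}$.

If $n$ is odd, fix $\mu_n=2^{-k}t$. The indices $n$ and $n+1$ together contribute at most $\sqrt{\mu_n}$. Each of the other $(n-1)/2$ pairs contributes at most $Ck$. Thus
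$$E\le C_nt^{n/2}\sum_{k\ge1}k^{(n-1)/2}\sqrt{2^{-k}t}\le C_nt^{(n+1)/2}.\qquad∎$$

### C.2 Proof of Theorem 5

The normal cones at the $V_0$ vertices of $\sum_i\operatorname{conv}A_i$ cover $\mathbb R^n$. We bound the part of (4) in which $x$ lies in one such cone.

Throughout this cone, a fixed $o_i\in A_i$ maximizes $\langle a,x\rangle$ over $A_i$. Translate $A_i$ so that $o_i=0$, which changes neither $p_{i,x}$ nor $\Delta$. Since all variances equal one, we then have $1\le Z_i(x)\le t$ on the cone.

Expand each column $a_i-b_i$ and sum out the unused variable. Where all $\chi_i=1$, this gives
$$\Delta\le2^n\sum_{a_i\in A_i\setminus\{0\}}|\det(a_1,\dots,a_n)|\prod_i\nu_i(a_i).\tag{7}$$
Substitute $s_i=Z_i(x)e^{y_i}$, and bound $\omega(r_is_i)$ by
$$\bar\omega_i(y_i)=\sup_{1\le Z\le t}\omega(r_iZe^{y_i}).$$
This majorant does not depend on $x$, and $\int\bar\omega_i\le\sqrt2\,(4+\log t)$.

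Fix $y$. Form a thinned polyhedron in $\mathbb R^n$ whose colour $i$ has rate $r_i$ and functions $\langle a,x\rangle+y_i$ for $a\in A_i\setminus\{0\}$. Every point with all $\chi_i=1$ lies in the set $U$ of Lemma 2. By (7), the integral of $\Delta\prod_i\chi_i$ over the cone is at most $4^n$ times the expected number of colourful vertices.

Put $\mu_i=r_it_i$, and split the sum over $\mathbf r$ into the $n!$ orderings of these numbers. After relabelling, Corollary 10 bounds the contribution of each ordering by
$$C_n(\log t)^n\sqrt{t_1\cdots t_n}\sum_{\mu_1\ge\dots\ge\mu_n}\frac{\prod_{i\text{ odd}}\min\{1,\mu_i\}\prod_{i\text{ even}}\mu_i}{\sqrt{\mu_1\cdots\mu_n}}.$$
Each consecutive pair contributes at most $C\log t$ by (5). If $n$ is odd, the last index contributes $\sum_\mu\min\{1,\mu\}/\sqrt\mu\le C$. Summing over the $V_0$ cones completes the proof. ∎

## D Sharpness and counterexample constructions

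### D.1 Proof of Proposition 6

First consider an unmixed system supported on the vertices of an $n$-simplex. It has one positive zero exactly when the kernel of its $n\times(n+1)$ coefficient matrix meets the positive orthant, and otherwise has none. By sign symmetry, $E=2^{-n}$.

Now take $A=\{(j,j^2,\dots,j^n):1\le j\le t\}$, with heights $h(a)=\pm j^{n+1}$. The lifted points span a cyclic polytope in $\mathbb R^{n+1}$. This polytope is simplicial and has at least $c_nt^{\lceil n/2\rceil}$ facets [17]. No facet is vertical, because any $n+1$ points of $A$ are affinely independent. Choose the sign so that at least half the facets are lower facets, and let $T$ be the number of lower facets.

Each lower facet $\sigma$ has a slope $x_\sigma$ at which $\langle a,x_\sigma\rangle-h(a)$ is maximized exactly on $\sigma$. These slopes are distinct. Set $w_a=e^{-\lambda h(a)}$. As $\lambda\to\infty$, the row $p_{\lambda x_\sigma+x}$ converges to the row at $x$ of the standard system on $\sigma$. Balls of any fixed radius around the points $\lambda x_\sigma$ are eventually disjoint. Apply Fatou's lemma to (3) on these balls, and then let the radius grow. This gives
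$$\liminf_{\lambda\to\infty}E\ge2^{-n}T,$$
which proves the unmixed claim.

For $n=1$ and $h(j)=j^2$, the same argument gives $T=t-1$ for every $t\ge2$. Let $f_i$ be such a polynomial in $z_i$ alone, with $t_i$ terms. The zero counts are independent and multiply, which proves the first claim. ∎

### D.2 Proof of Proposition 7

**The support.** For integers $m\ge4$ and $B\ge3$, put
$$S=\{(0,0),(B^{m+1},0),(0,B^{m+1})\}\cup\{(B^i,B^{m+1-i}):1\le i\le m\}.$$
Its convex hull is the triangle on the first three points. For $n=2q$, let $A$ be the union of $q$ copies of $S$, placed in complementary coordinate planes. Then $|A|=q(m+2)+1$, and $\operatorname{conv}A$ is a simplex.

Given $t$, take the largest $m$ with $|A|\le t$. Pad $A$ to exactly $t$ points with $B^{m+2}e_1,B^{m+3}e_1,\dots$. The hull remains a simplex. Consider the standard unmixed system on $A$.

**One window.** In one coordinate plane, choose $1\le j<l\le m$ and set
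$$x=-\big(uB^{-l},\,vB^{-(m+1-j)}\big),\qquad(u,v)\in[1,2]^2.$$
Different pairs $(j,l)$ give disjoint windows. The $i$th staircase point contributes
$$\exp(-uB^{i-l}-vB^{j-i})$$
to $Z$. As $B\to\infty$, this term tends to $1$ for $j<i<l$, to $e^{-u}$ for $i=l$, to $e^{-v}$ for $i=j$, and to $0$ otherwise. The terms of the nonzero axis points also tend to $0$. All these limits hold uniformly on $[1,2]^2$, together with all derivatives in $(u,v)$.

Choose such a window in each of the $q$ planes, with gaps $k_h=l_h-j_h$. In the window coordinates $u\in[1,2]^n$,
$$Z\to K+\sum_{i=1}^ne^{-u_i}\quad\text{in }C^2,\qquad K=1+\sum_{h=1}^q(k_h-1).$$
The Hessian of the logarithm of this limit has determinant
$$\frac{K\prod_ie^{-u_i}}{\big(K+\sum_ie^{-u_i}\big)^{n+1}}\ge c_nK^{-n}.$$
By the gauge invariance of (3), this product window contributes at least $c_n(k_1+\dots+k_q)^{-q}$ to $E$ once $B$ is large. There are finitely many windows, so a single $B$ works for all of them.

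**Summing the windows.** Each gap $k\le m/2$ occurs for at least $m/2$ pairs $(j,l)$. Therefore
$$E\ge c_nm^q\sum_{1\le k_1,\dots,k_q\le m/2}(k_1+\dots+k_q)^{-q}\ge c_nm^q\log m.$$
The last step holds because each dyadic cube $[2^i,2^{i+1})^q$ in the range contributes at least $(2q)^{-q}$. This proves part 1.

**All dimensions.** Take $\lfloor n/2\rfloor$ independent copies of the planar system with $t$ terms, in disjoint pairs of variables. Each has at least $ct\log t$ expected zeros.

If $n$ is odd, add one equation in the last variable with support $\{0,B,\dots,B^{t-1}\}$. On the window $x=-uB^{-l}$, $u\in[1,2]$, its partition function tends to $l+e^{-u}$. The same argument gives at least $c\sum_{l<t}l^{-1/2}\ge c\sqrt t$ expected zeros, which is the order found in [10].

The zero counts of the blocks are independent and multiply. The Minkowski sum of the Newton polytopes is a product of $\lfloor n/2\rfloor$ triangles and, for odd $n$, one segment. Hence $V_0\le2^n$, and part 2 follows. ∎
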